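# Streaming $k$-Means Clustering with Fast Queries: A Proof Without Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bounds of Zhang, Tangwongsan and Tirthapura for streaming $k$-means with fast queries. Their coreset cache is replaced by one extra assignment in the ordinary coreset tree, and one induction bounds the time, memory and coreset level. Their recursive cache is replaced by a few independent copies of this tree, which need no further induction. The query bounds hold for every query, with no assumption about how often queries arrive.

## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the input points to their nearest centers. In the streaming version, points arrive one at a time, memory is small, and centers for the data seen so far may be requested at any moment.

The usual solution compresses the stream into a hierarchy of small weighted sets called coresets. Queries are slow because they read the entire hierarchy. A single running coreset would make queries fast, but old points would be compressed again and again, losing accuracy each time. Zhang, Tangwongsan and Tirthapura [1] showed that a query can read few coresets while every point undergoes few compressions. We give a simpler proof of their result.

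### 1.1 Our Contributions

Let the stream have $n$ points in $\mathbb R^d$, let $m$ be the coreset size, and put $N=n/m$. Let $r$ be an integer with $2\le r\le N$. The *level* of a summary is the largest number of compressions that any point has undergone. As in [1], an offline coreset routine with error $\varepsilon$ is given, and parameters may be chosen in terms of $N$.

| Algorithm (counterpart in [1]) | Time per query | Amortized update per point | Memory | Level $\ell$ |
|---|---|---|---|---|
| PCT (CC) | $O(kdmr)$ | $O(dm)$ | $O(dmr\log_r N)$ | $2\log_r N$ |
| MultiPCT (RCC) | $O(kdm\log\log N)$ | $O(dm\log\log N)$ | $O(dmN^{1/8})$ | $O(1)$ |
| MultiPCT (RCC), second setting | $O(kdm\log\log N)$ | $O(dm\log\log N)$ | $O(dm2^{\sqrt{\log N}})$ | $O(\sqrt{\log N})$ |
| OnlinePCT (OnlineCC) | usually $O(1)$, always $O(kdmr)$ | $O(dm)$ | $O(dmr\log_r N)$ | $2\log_r N$ |

*Table 1. The bounds claimed for the three algorithms of [1] in its Tables 1 and 2. With at most $n/q$ queries, dividing the query time by $q$ gives the per-point form used there.*

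**Theorem 1.** *For every fixed stream and every schedule of queries, the algorithms of Section 4 meet the bounds in Table 1. If $\varepsilon\ell\le\ln 1.1$, the expected cost of each answer is $O(\log k)$ times the optimum for the points seen so far.*

The proof for CC in [1] decomposes the bucket count into digits, shows that an eviction rule keeps the necessary prefixes in the cache, and bounds the level by induction on the number of nonzero digits. RCC nests a further cached structure inside each level of the tree and needs separate level and memory arguments. OnlineCC needs another induction to track the cost of moving centers.

Here the only induction on a data structure is Lemma 2. The RCC bounds follow by applying it to consecutive intervals of the stream. The online algorithm holds its centers fixed between recomputations, so its cost is a running sum. Two hypotheses of the query analysis in [1] also disappear: that each query finds the coreset it needs in the cache, and that $m=O(k)$.

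The word "usually" is not quantified in [1], where it means that a query is fast unless a cost test fails. We use a slightly different test and bound how often it fails (Section 4.3).

### 1.2 Related Work

In the batch setting, $k$-means++ [2] gives an expected $O(\log k)$-approximation. For streams, Har-Peled and Mazumdar [3] combined coresets with the decomposition of Bentley and Saxe [4]. The resulting coreset tree underlies StreamKM++ [5], and Lemma 1 below is its standard error estimate.

The closest work is [1]. We take from it the driver, the idea of storing coresets of prefixes, the degrees $2^{2^i}$, and the use of a cost threshold to avoid reclustering. Our recollection is that its conference version fills the cache during updates, so we claim no novelty for computing prefixes eagerly.

The recursion in Section 4.1 is the classical parallel prefix recursion of Ladner and Fischer [6] and Brent and Kung [7], with degree $r$ and evaluated online. Online evaluation of prefix scans also appears in [8]. Repeated square-root blocking is familiar from semigroup range queries [9] and constant-depth prefix circuits [10]. Our contribution is to use these patterns to prove the bounds of [1] from one lemma.

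Later work takes other routes. Henzinger and Kale [11] keep one coreset at the root of a tree and allow deletions, using linear space. Cohen-Addad, Woodruff and Zhou [12], and the same authors with Wang [13], obtain better space bounds through online sensitivity sampling. Those arguments are considerably longer and use more than a black-box coreset routine.

**Roadmap:** Section 2 fixes notation and the two offline subroutines. Section 3 reduces clustering to maintaining a small summary of low level. Section 4 builds the summaries and proves Theorem 1.

## 2 Preliminaries and Notation

Point sets are weighted, unions keep multiplicities, and stream points have weight 1. Logarithms are binary unless marked otherwise. For a set $\Psi$ of $k$ centers, let $D(x,\Psi)$ be the distance from $x$ to the nearest one, and put
$$\phi_\Psi(X)=\sum_{x\in X}w(x)D^2(x,\Psi),\qquad \mathrm{OPT}(X)=\min_\Psi\phi_\Psi(X).$$
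The cost is additive under unions, so adding points cannot decrease $\mathrm{OPT}$.

**Theorem 2** ([2, Theorem 3.1]). *On a set $X$ of $s$ weighted points, $k$-means++ takes time $O(kds)$ and returns $\Psi$ with $\mathbf E\,\phi_\Psi(X)\le A\cdot\mathrm{OPT}(X)$, where $A=8(\ln k+2)$.*

**Coresets.** Fix $0<\varepsilon<1$ and $m\ge k$. A *bucket* is a set of at most $m$ weighted points. The given routine `Reduce` takes a set $X$ of $s$ weighted points and, in time $O(dms)$ and linear working space, returns a bucket $C$ with
$$(1-\varepsilon)\phi_\Psi(X)\le\phi_\Psi(C)\le(1+\varepsilon)\phi_\Psi(X)\quad\text{for all }\Psi .$$
If $s\le m$, it returns $X$ itself. Thus **each bucket passed to `Reduce` costs $O(dm^2)$ time.**

This is the subroutine assumed in [1], which cites [14] for it, and we use nothing else about it. If it is randomized and can fail, our accuracy statements are conditional on its calls succeeding. All expectations are over the independent random choices of $k$-means++.

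## 3 Streaming Clustering and Coreset Levels

### 3.1 Driver Algorithm

The driver groups arriving points into *base buckets* of $m$ points and inserts each full bucket into a data structure. Let $U$ be the union of that structure's current summary and the unfinished base bucket. A query runs $k$-means++ on $U$.

If the summary consists of $b\ge1$ buckets, a query takes time $O(kdmb)$. If $t$ insertions pass $O(ut)$ buckets to `Reduce`, where $u\ge 1$, the amortized update time is $O(dmu)$ per point. It therefore suffices to count buckets and bound levels.

### 3.2 Levels and Accuracy

**Definition 1.** A *level-$\ell$ summary* of buckets $B_1,\dots,B_t$, or of their union, is the value of an expression built from unions and calls to `Reduce`, in which each $B_i$ occurs exactly once and the calls are nested at most $\ell$ deep. The empty set summarizes the empty list.

Taking unions does not raise the level. When summaries are substituted for the inputs of another summary, the levels add.

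**Lemma 1.** *Let $U$ be a level-$\ell$ summary of $S$, with $\varepsilon\ell\le\ln1.1$. Then*
$$0.9\,\phi_\Psi(S)\le\phi_\Psi(U)\le1.1\,\phi_\Psi(S)\quad\text{for all }\Psi. \tag{1}$$
*If a random $\Psi$ satisfies $\mathbf E\,\phi_\Psi(U)\le\beta\,\mathrm{OPT}(U)$, then $\mathbf E\,\phi_\Psi(S)\le\frac{11}{9}\beta\,\mathrm{OPT}(S)$.*

*Proof.* Unions add costs, and a call to `Reduce` multiplies the cost of its argument by a factor in $[1-\varepsilon,1+\varepsilon]$. The overall factor therefore lies between $(1-\varepsilon)^\ell\ge1-\varepsilon\ell\ge0.9$ and $(1+\varepsilon)^\ell\le e^{\varepsilon\ell}\le1.1$. This gives (1). The second claim follows from $\phi_\Psi(S)\le\phi_\Psi(U)/0.9$ and $\mathrm{OPT}(U)\le1.1\,\mathrm{OPT}(S)$. ∎

With Theorem 2, the driver's answer has expected cost at most $10(\ln k+2)\,\mathrm{OPT}(S)$. This proves the accuracy claim for the first three rows of Table 1, once their levels are established.

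## 4 Clustering Algorithms with Fast Queries

### 4.1 Algorithm PCT: Prefix Coreset Tree

A PCT $T$ of degree $r$ has a list $Q$ of recent buckets and a single bucket $P$ that summarizes all earlier ones. Both start empty. It also points to another PCT of degree $r$, called `next`, which is created on first use.

**Algorithm 1: Prefix Coreset Tree**
```
def Summary(T):
       return T.P ∪ (union of T.Q)

def Insert(T, B):
  1    append B to T.Q
  2    if |T.Q| = r:
  3        Insert(T.next, Reduce(union of T.Q))
  4        T.Q ← empty list
  5        T.P ← Reduce(Summary(T.next))
```

Lines 1–4 are the ordinary coreset tree, and line 5 is the only addition. After every insertion $|Q|<r$, so a summary consists of at most $r$ buckets.

**Lemma 2.** *Suppose $t$ buckets have been inserted into $T$, and let $L=\lfloor\log_r\max(t,1)\rfloor$.*

*(a) The list $T.Q$ holds the last $t\bmod r$ buckets, and $T.P$ is a level-$2L$ summary of the others.*

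*(b) The whole structure holds at most $r(L+1)$ buckets.*

*(c) In total, at most $4t$ buckets have been passed to `Reduce`.*

*Proof.* We use induction on $t$. For $t<r$, lines 3–5 have never run and the claims are immediate. Otherwise they have run $t'=\lfloor t/r\rfloor$ times in $T$. So `T.next` has received $t'$ buckets, each a level-1 summary of $r$ consecutive inputs. The induction hypothesis applies to it, with $L-1$ in place of $L$.

(a) `Summary(T.next)` summarizes the first $rt'$ inputs at level $1+2(L-1)$. Line 5 adds one level, giving $2L$. The remaining inputs are in $T.Q$.

(b) Together $T.P$ and $T.Q$ hold at most $r$ buckets, and `T.next` holds at most $rL$.

(c) Each execution of lines 3–5 in $T$ makes two calls to `Reduce`, each on at most $r$ buckets. Including the work inside `T.next`, the total is at most $2rt'+4t'\le4t$. ∎

Hence `Summary(T)` has at most $r$ buckets and level at most $2\log_rN$. By (b), (c) and Section 3.1, **the first row of Table 1 follows.**

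The slightly sharper level $\lceil2\log_rt\rceil-1$ stated in [1, Lemma 5] also holds for $t\ge2$. It is at least $2L$ unless $t=r^L$. In that case line 5 merely copies a single bucket throughout the last insertion, so the level is $L$.

### 4.2 Algorithm MultiPCT: Independent Trees

A large degree $r$ gives a low level but leaves up to $r-1$ base buckets outside $P$. A second PCT, of degree $\sqrt r$, can summarize all but fewer than $\sqrt r$ of these in one bucket. A third can treat what remains, and so on.

Fix an integer $\iota\ge0$ and put $r_i=2^{2^i}$, so that $r_{i+1}=r_i^2$. Keep PCTs $T_0,\dots,T_\iota$, where $T_i$ has degree $r_i$. Each reads the base buckets directly, and none refers to another.

**Algorithm 2: Independent Prefix Coreset Trees**
```
def MultiInsert(B):            ▷ B is the t-th base bucket
    for i = 0, ..., ι:
        if i < ι and r_{i+1} divides t:  reset T_i to empty
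        else:                            Insert(T_i, B)

def MultiSummary():
    return T_ι.P ∪ ... ∪ T_0.P ∪ (union of T_0.Q)
```

For example, with degrees $16,4,2$ and $t=47$, the four returned buckets summarize base buckets 1–32, 33–44, 45–46 and 47.

**Lemma 3.** *After $t\ge1$ insertions, let $L=\lfloor(\log t)/2^\iota\rfloor$. Then `MultiSummary` returns at most $\iota+2$ buckets, which form a summary of all $t$ base buckets at level $\max(2,2L)$. At most $r_\iota(L+3)$ buckets are stored, and at most $4(\iota+1)t$ have been passed to `Reduce`.*

*Proof.* Let $t_i$ be the largest multiple of $r_i$ not exceeding $t$. For $i<\iota$, the tree $T_i$ has received buckets $t_{i+1}+1,\dots,t$ since it was last empty. There are fewer than $r_i^2$ of these, and $r_i$ divides $t_{i+1}$. Lemma 2(a) therefore shows:

- $T_\iota.P$ summarizes the interval $(0,t_\iota]$ at level $2L$.
- For $i<\iota$, $T_i.P$ summarizes $(t_{i+1},t_i]$ at level 2.
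- $T_0.Q$ holds $(t_0,t]$, which is at most one bucket.

These intervals partition $(0,t]$, proving the first claim. By Lemma 2(b), the number of stored buckets is at most
$$r_\iota(L+1)+\sum_{i<\iota}2r_i\le r_\iota(L+3).$$
Summing Lemma 2(c) over the trees and the intervals between resets gives the last claim. ∎

Two choices of $\iota$ give **the second and third rows of Table 1.** We may assume $N\ge256$. In both cases $\iota=O(\log\log N)$, which gives the query and update times.

- Take $\iota=\lfloor\log\log N\rfloor-3$. Then $\frac1{16}\log N<2^\iota\le\frac18\log N$, so $L<16$ and $r_\iota\le N^{1/8}$.
- Take $\iota=\lfloor\frac12\log\log N\rfloor-1$. Then $\frac14\sqrt{\log N}<2^\iota\le\frac12\sqrt{\log N}$, so $L<4\sqrt{\log N}$ and $r_\iota(L+3)=O(2^{\sqrt{\log N}})$.

*Remark.* For arbitrary $\iota$, [1, Lemma 9] states a memory bound of $O(dmr_\iota)$, omitting the height of the outermost tree. That factor cannot always be dropped: for $\iota=0$, the structure in [1] contains a binary coreset tree, which needs $\Theta(\log N)$ buckets. Whenever $r_\iota\ge\log^2N$, Lemma 3 with $\iota-1$ in place of $\iota$ gives the bound as stated there, at the price of a constant factor in the level.

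### 4.3 Algorithm OnlinePCT: Reusing the Centers

To avoid running $k$-means++ at most queries, we store a set of centers and track its cost. Run the driver with a PCT of degree $r$, and fix a constant $\alpha>1$. Initially $\Psi$ is arbitrary and $\Phi=\tau=0$. A new *period* begins whenever the number of points received is a multiple of $rm$.

**Algorithm 3: Online Prefix Coreset Tree**
```
def Recluster():
    Ψ ← k-means++(U);   Φ ← φ_Ψ(U)

def Update(p):
    give p to the driver;   Φ ← Φ + D²(p, Ψ)
    if a new period begins:  Recluster();  τ ← αΦ

def Query():
    if Φ > τ:  Recluster()
    return a pointer to Ψ
```

The threshold $\tau$ changes only at times fixed in advance. In [1] it changes at every fallback. Those times depend on earlier outcomes of $k$-means++, so Theorem 2 does not directly bound the expected cost at the most recent one. Fixed times avoid this issue.

**Lemma 4.** *OnlinePCT has the update, memory and level bounds of PCT. A query takes time $O(1)$ if $\Phi\le\tau$, and $O(kdmr)$ otherwise. If $\varepsilon\ell\le\ln1.1$, its answer has expected cost at most $10(\alpha+1)(\ln k+2)\,\mathrm{OPT}(S)$, where $S$ is the stream so far.*

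*Proof.* Let $U_0$ be the value of $U$ at the start of the current period. By Lemma 2(a), it is the single bucket $T.P$, which stays unchanged during the period. Hence $U$ is $U_0$ together with the points received since then, and $\Phi=\phi_\Psi(U)$ after every operation.

The extra update work is $O(kd)$ per point and $O(kdm)$ per period, which is $O(dm)$ per point because $k\le m$. Since $U$ has at most $r+1$ buckets, reclustering at a query takes time $O(kdmr)$.

Fix a query. Let $\Psi'$ be the result of a fresh run of $k$-means++ on $U$, which we imagine performed whether or not the query uses it. The answer costs at most $\tau+\phi_{\Psi'}(U)$ on $U$. By Theorem 2, the expectation of this quantity is at most
$$\alpha A\,\mathrm{OPT}(U_0)+A\,\mathrm{OPT}(U)\le(\alpha+1)A\,\mathrm{OPT}(U).$$
Now apply Lemma 1. ∎

**This gives the last row of Table 1 and completes the proof of Theorem 1.**

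We add a quantitative meaning of "usually". It goes beyond [1] and is not needed above. For a stream $e_1,\dots,e_n$, define
$$\sigma_i=\sup_{|\Psi|\le k}\frac{D^2(e_i,\Psi)}{\phi_\Psi(\{e_1,\dots,e_i\})},$$
with $0/0=0$. Theorem 1.3 of [12] states that $\sum_i\sigma_i=O(k\log^2(nd\Delta))$ when all points lie in $\{1,\dots,\Delta\}^d$.

**Lemma 5.** *For such a stream, if $\varepsilon\ell\le\ln1.1$, only $O(k\log^2(nd\Delta))$ periods contain a query that calls `Recluster`.*

*Proof.* Consider the first such query in any period after the initial one. Let $S_0$ be the stream at the start of the period, $Y$ the points received since then, and $\Psi$ the centers computed at that start. Put $\gamma=0.9(\alpha-1)$. The inequality $\Phi>\tau$ and (1) give
$$\phi_\Psi(Y)>(\alpha-1)\phi_\Psi(U_0)\ge\gamma\,\phi_\Psi(S_0).$$
Consequently
$$\sum_{e_i\in Y}\sigma_i\ge\frac{\phi_\Psi(Y)}{\phi_\Psi(S_0)+\phi_\Psi(Y)}\ge\frac{\gamma}{1+\gamma}.$$
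Different periods contribute disjoint terms to $\sum_i\sigma_i$, so the cited bound proves the claim. ∎

## 5 Conclusion

The fast-query bounds of [1] follow from one change to the coreset tree: whenever a list is emptied, compress the summary held by the next tree. One such tree gives the CC bounds, independent copies give the RCC bounds, and a running cost gives the OnlineCC bounds. Lemmas 2 and 3 use no geometry, so they apply to any summary that can be merged and reduced, including coresets for $k$-median.
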